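# Real-Space Mutual Information Controls the Renormalized Hamiltonian of Nondegenerate Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenggenhager *et al.* showed that a coarse-graining which retains all of the real-space mutual information (RSMI) does not increase the range of interactions, barring fine-tuned cancellations and with an extra assumption above one dimension. We prove a quantitative theorem for arbitrary block rules, in any dimension and at any positive temperature. It applies to finite-range Hamiltonians with finitely many spin states under an explicit nondegeneracy condition. The condition holds generically, and for all Ising and Potts models with translation-invariant pair couplings. The key step is a reverse data-processing inequality: the information lost about the spins adjacent to a block is at most a constant times the information lost about the spins beyond the buffer. It follows that some nearest-neighbour Gibbs measure has relative entropy, with respect to the renormalized measure, at most linear in the RSMI lost. The constant depends on the buffer width but, for nearest-neighbour models among others, not on the block size. If the loss is below a block-size-dependent threshold for every value of the block variable, the renormalized Hamiltonian exists, and its terms of range $r\ge2$ are at most of order $r-1$ in the loss. Both powers are optimal.

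## I. Introduction

A real-space renormalization group (RG) transformation is useful only if the Hamiltonian it produces stays tractable. This is not automatic. Familiar rules generate couplings of every range, and the renormalized Hamiltonian may fail to exist [1]. Koch-Janusz and Ringel [2] proposed to let information theory select the rule: the block variable should retain as much information as possible about the environment lying beyond a buffer. This quantity, the real-space mutual information (RSMI), was later related to the most relevant operators of the underlying field theory [3].

Lenggenhager, Gökmen, Ringel, Huber and Koch-Janusz [4] connected the criterion to tractability. They proved that a *perfect* rule, which loses no RSMI, makes the two sides of a block conditionally independent once the buffer is summed out, and concluded that the range of interactions does not grow. The result has three restrictions. It requires the loss to be exactly zero. The passage from the measure to the Hamiltonian excludes fine-tuned cancellations, which are not identified. Above one dimension, whole hyperplanes of blocks must be assumed perfect. Bounding the complexity of the Hamiltonian in terms of the information lost was left open.

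Bertoni and Renes [5] obtained a quantitative bound in one dimension, but for a different objective, in which the buffer is absent. They asked how much the original objective suppresses long-range couplings, and suggested an approximate Hammersley–Clifford theorem as a route to robustness. The difficulty is that data processing runs the wrong way: a buffer can only make the loss smaller.

Here we answer these questions for finite-range Hamiltonians with finitely many spin states that satisfy a local nondegeneracy condition. We show that the buffer reduces the loss by at most a constant factor. This gives an approximation of the renormalized measure by a nearest-neighbour one, with an error linear in the loss, for every rule and in every dimension. At zero loss we obtain the conclusion of Ref. [4] from the single-block condition alone, with a checkable hypothesis in place of the exclusion of fine-tuning. When the loss is small for each value of the block variable, we bound the long-range and many-body couplings themselves.

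Section II fixes the setting and Sec. III states the results. Section IV shows on the Ising chain that the powers of the loss are optimal. Sections V and VI treat the size of the block variables and quenched disorder, and Sec. VII lists what remains open. The appendices contain the proofs and a comparison with related work.

## II. The RSMI and its deficit

Spins $s_x$ with $q\ge2$ states sit on a $D$-dimensional periodic hypercubic lattice. Their distribution is $P\propto e^{\mathcal K}$, where

$$\mathcal K=\sum_A\Phi_A(s_A),\qquad \sum_{A\ni x}\|\Phi_A\|\le J\quad\text{for all }x, \tag{1}$$

and $\|\cdot\|$ is the supremum norm. The range is described by a set $S=-S\subset\{-R,\dots,R\}^D$ containing $0$, with $R\ge1$: we require $\Phi_A=0$ unless $x-y\in S$ for all $x,y\in A$.

The lattice is tiled by cubic blocks $B_j$ of side $L\ge R$. Distances between sites, and between block labels, are measured in the maximum norm. The blocks met by a term $\Phi_A$ are therefore pairwise adjacent. Let $\mathcal V_j$ be the configuration of $B_j$, and $\mathcal W_j$ its restriction to the boundary $\partial B_j=\{x\in B_j:x+S\not\subset B_j\}$. For a buffer width $b\ge0$, the environment $\mathcal E_j$ consists of the spins at distance greater than $b$ from $B_j$. We write $\mathcal E_j^0$ for all spins outside $B_j$. The side of the lattice is assumed to exceed $L+2b+4R$.

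A rule is a conditional distribution $P_j(h|v)$ on a finite set, from which values of probability zero are removed. Rules may differ between blocks, and they generate the hidden variables $\mathcal H_j$ independently given the spins. Maximizing the RSMI $I(\mathcal H_j:\mathcal E_j)$ is the same as minimizing the *deficit*

$$\epsilon_j=I(\mathcal V_j:\mathcal E_j)-I(\mathcal H_j:\mathcal E_j)=I(\mathcal V_j:\mathcal E_j|\mathcal H_j). \tag{2}$$

This is the average over $h$ of $\epsilon_j(h)=I(\mathcal V_j:\mathcal E_j|\mathcal H_j=h)$. The deficit without a buffer, used in Ref. [5], is $\epsilon_j^0=I(\mathcal V_j:\mathcal E_j^0|\mathcal H_j)$.

Let $\mathcal K_{0,j}$ collect the terms inside $B_j$, and let $\mathcal K_1$ collect the inter-block terms, which depend only on boundary spins. The law of the hidden variables is $P'\propto e^{\mathcal K'}$, where

$$e^{\mathcal K'(h)}=\sum_w e^{\mathcal K_1(w)}\prod_jZ_j(w_j,h_j),\qquad Z_j(w,h)=\sum_{v:\,v|_{\partial B_j}=w}e^{\mathcal K_{0,j}(v)}P_j(h|v). \tag{3}$$

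We call a Hamiltonian *inherited* if, for some functions $w_j$ and $f_j$, it has the form

$$\mathcal K^*(h)=\mathcal K_1\big((w_j(h_j))_j\big)+\sum_jf_j(h_j). \tag{4}$$

An inherited Hamiltonian couples only sets of blocks that were already coupled. In particular it is nearest-neighbour, in the sense that each term involves only mutually adjacent blocks.

Our hypothesis concerns the longest bonds. For each axis $\mu$ with $R_\mu:=\max_{z\in S}z_\mu>0$, choose a vertex $z^\mu$ of the convex hull of $S$ whose $\mu$th coordinate is $R_\mu$.

**Definition.** The Hamiltonian is *nondegenerate* if, for all $x$, all $y=x\pm z^\mu$ and all values of the remaining spins, the $q\times q$ matrix

$$\Gamma(a,a')=P(s_y=a'\,|\,s_x=a,\ \text{remaining spins}) \tag{5}$$

is invertible. We let $\kappa\ge1$ bound the norms of the inverses as operators on $\ell^\infty$. The set $S$ is *pointed* if each $z^\mu$ is the only element of $S$ with $\mu$th coordinate $R_\mu$.

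For Ising or Potts pair couplings $K_{xy}\delta(s_x,s_y)$, the matrix $\Gamma$ equals $(e^{K_{xy}\delta(a,a')})$ up to positive diagonal factors. It is invertible exactly when $K_{xy}\ne0$. Taking $S$ to consist of $0$ and the support of the couplings, we see that *every* such finite-range model with translation-invariant couplings is nondegenerate. The signs, the bounded fields and the positive temperature are arbitrary. Random couplings are also allowed, if those along the $z^\mu$ are bounded away from zero.

For general translation-invariant interactions with a given $S$, including multi-spin terms, the condition involves finitely many determinants. These are analytic in the couplings and nonzero for Potts interactions. Nondegeneracy thus holds outside a closed set of measure zero. The nearest-neighbour set is pointed, as is every $\ell^1$ ball.

The constants below are

$$\chi=(2\rho+1)^D,\qquad \theta=\frac1{1+q\kappa^\chi},\qquad C=\chi\Big(1+\frac{8J}{\theta^2}\Big), \tag{6}$$

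with $\rho=2R(b+R)$ if $S$ is pointed and $\rho=L+b+2R$ otherwise. They never depend on the rules or on the volume. For pointed $S$ they do not depend on $L$ either.

## III. Stability: the measure and the effective Hamiltonian

We first remove the buffer. Let $\hat w_j(h)$ be a most probable value of $\mathcal W_j$ given $\mathcal H_j=h$, and put $p_j(h)=P(\mathcal W_j\ne\hat w_j(h)|\mathcal H_j=h)$. The following is proved in Appendix B.

**Proposition 1.** *For a nondegenerate Hamiltonian and any rule,*

$$\epsilon_j\le\epsilon_j^0\le C\epsilon_j \tag{7}$$

*and*

$$p_j(h)\le2\theta^{-2}\epsilon_j(h). \tag{8}$$

Hence, within any family of rules, an RSMI maximizer also minimizes the loss of Ref. [5] up to the factor $C$. The mechanism is that the environment can simulate independent noisy measurements of the boundary spins, with a noise level that for pointed $S$ does not depend on the block size.

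The next statement is our main result. It needs no smallness assumption (proof in Appendix C).

**Proposition 2.** *Let the Hamiltonian be nondegenerate and the rules arbitrary.*

*(a) Let $X,F,X'$ be disjoint sets of blocks such that every path of adjacent blocks from $X$ to $X'$ meets $F$. Then*

$$I(\mathcal H_X:\mathcal H_{X'}|\mathcal H_F)\le C\sum_{j\in F}\epsilon_j .$$

*(b) There is an inherited Hamiltonian whose Gibbs measure $Q$ satisfies*

$$D_{\rm KL}(Q\|P')\le C\sum_j\epsilon_j .$$

*(c) There is an inherited Hamiltonian, possibly a different one, whose Gibbs measure $Q$ satisfies*

$$D_{\rm KL}(P'\|Q)\le C\,|\partial B|\sum_j\epsilon_j .$$

Part (a) is a quantitative form of the factorization in Ref. [4]. The separating set may have any shape, and $X$ and $X'$ may touch it, so no buffer has to be summed out. Part (b) bounds the error in the variational free energy when $Q$ is used as a trial state. Part (c) bounds the error of a maximum-likelihood fit by a nearest-neighbour Hamiltonian. Setting the deficits to zero in (b) gives:

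**Corollary 1.** *If the Hamiltonian is nondegenerate and $\epsilon_j=0$ for every block, then $\mathcal K'$ is inherited. This holds in any dimension and for any buffer width.*

Small deficits also control the decay with distance. Define

$$\epsilon=\max_j\epsilon_j,\qquad \bar\epsilon=\max_{j,h}\epsilon_j(h),\qquad C'=60\cdot9^D\,\theta^{-2}e^{12J|\partial B|}.$$

Note that $\bar\epsilon\le\epsilon/\min_{j,h}P(\mathcal H_j=h)$. The following is proved in Appendix D.

**Proposition 3.** *Let the Hamiltonian be nondegenerate, and let $r\ge2$ be an integer.*

*(a) If $X,F,X'$ partition the blocks and $\operatorname{dist}(X,X')\ge r$, then*

$$I(\mathcal H_X:\mathcal H_{X'}|\mathcal H_F)\le|X|^2(C'\epsilon)^{r-1}.$$

*(b) If $C'\bar\epsilon<1$, then $\mathcal K'=\mathcal K^*+\sum_X\Psi_X(h_X)$ with $\mathcal K^*$ inherited. For every block $j$ and every $m\ge1$, we have $\sum_{X\ni j}\|\Psi_X\|\le C'\bar\epsilon$ and*

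$$\sum_{\substack{X\ni j\\ \operatorname{diam}X\ge r}}\|\Psi_X\|\le(C'\bar\epsilon)^{r-1},\qquad \sum_{\substack{X\ni j\\ |X|\ge m}}\|\Psi_X\|\le(C'\bar\epsilon)^{m/3^D}. \tag{9}$$

*(c) Let $P$ be any Gibbs state on $\mathbb Z^D$, with $J$ and $\kappa$ finite. If $C'\bar\epsilon<1$, then $P'$ is a Gibbs measure for an interaction of the form and with the bounds in (b).*

Equation (9) bounds both measures of complexity studied in Ref. [4], the range and the number of bodies. Part (c) excludes the pathologies of Ref. [1] below the threshold. No decay of correlations is assumed, so critical points and coexisting phases are covered.

## IV. Soluble example: optimality of the exponents in the Ising chain

Consider a long Ising ring, $\mathcal K=K\sum_xs_xs_{x+1}$ with $K>0$, and fix $L$, $b$ and $r\ge2$. We set $\mathcal H_j=\mathcal V_j$ except on the blocks $1,\dots,r-1$, for which we use one of two rules.

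*Erasure.* Each of these blocks is replaced by a blank symbol with probability $p$, and is otherwise kept. Then $\epsilon_j=p\,I(\mathcal V_j:\mathcal E_j)\le p\log4$.

With probability $p^{r-1}$ all of them are blank. In that case blocks $0$ and $r$ are joined by an effective bond $K_{\rm eff}>0$, where $\tanh K_{\rm eff}=(\tanh K)^{(r-1)L+1}$. Given the other hidden variables, their law is one of four distributions, none of which is a product. Their conditional mutual information is therefore at least a constant times $p^{r-1}$. The power in Proposition 3(a) is thus optimal, and the case $r=2$ shows the same for Proposition 2(a).

Now take $r=2$. Under any nearest-neighbour Gibbs measure $Q$, blocks $0$ and $2$ are independent given the rest. The four distributions above lie at positive distance from the closed set of product laws. By the chain rule and Pinsker's inequality, both relative entropies between $Q$ and $P'$, conditioned on a blank, exceed some $c>0$ independent of $p$ and $Q$. Thus $D_{\rm KL}(P'\|Q)\ge cp$. Writing $a=Q(\text{blank})$, we also have

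$$D_{\rm KL}(Q\|P')\ge a\log\frac ap+(1-a)\log\frac{1-a}{1-p}+ac\ge-\log(1-p+pe^{-c})\ge(1-e^{-c})p .$$

So the linear order in Proposition 2(b,c) is optimal. Since $K_{\rm eff}$ does not depend on $p$, this rule also shows that $\bar\epsilon$ cannot be replaced by $\epsilon$ in Eq. (9).

*Random flips.* Let $\mathcal H_j=-\mathcal V_j$ with probability $p$, and $\mathcal H_j=\mathcal V_j$ otherwise. By spin-flip symmetry, $\mathcal V_j=h$ has probability $1-p$ given $\mathcal H_j=h$. Equations (A1) and (A2) below then give $\bar\epsilon=O(p)$.

Let $\tau_j$ be the product of the two hidden spins on the bond between blocks $j$ and $j+1$. Summing over the flips gives $\mathcal K'(h)=\mathcal K(h)+\log\Xi+\text{const}$, with

$$\Xi=\sum_{n\in\{0,1\}^{r-1}}\prod_{j=1}^{r-1}\zeta_j^{n_j}\prod_{j=1}^{r-2}e^{4K\tau_jn_jn_{j+1}},\qquad \zeta_j=\frac p{1-p}\,e^{-2K(\tau_{j-1}+\tau_j)} .$$

Take the mixed difference of $\mathcal K'$ under $h_0\to-h_0$ and $h_r\to-h_r$. Only monomials of $\log\Xi$ containing both $\zeta_1$ and $\zeta_{r-1}$ contribute. Such a monomial contains every $\zeta_j$, because $\Xi$ factorizes when an intermediate one vanishes. The lowest is $\prod_{j=1}^{r-1}\zeta_j\prod_{j=1}^{r-2}(e^{4K\tau_j}-1)$, whose mixed difference is of order exactly $p^{r-1}$.

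In any representation of $\mathcal K'$, the mixed difference is at most four times the total norm of the terms containing both blocks. The power $r-1$ in Eq. (9) is therefore optimal.

## V. The size of the coarse-grained variables

The same estimates determine how large the hidden variables must be (proof in Appendix B).

**Corollary 2.** *For a nondegenerate Hamiltonian, $\epsilon_j=0$ if and only if $\mathcal H_j$ determines $\mathcal W_j$. The least number of hidden states of a perfect rule is $q^{|\partial B|}$. Every rule with $n$ hidden states satisfies*

$$\epsilon_j\ge\frac{\theta^2e^{-2J}}{2q\chi}\,|\partial B|-\log n .$$

This makes precise the expectation of Refs. [4,5] that perfect rules are exceptional. It also marks the limit of arguments based on a small deficit, ours included. For a nondegenerate nearest-neighbour model in $D\ge2$ with a fixed buffer, a rule with a fixed number of states has a deficit growing like $L^{D-1}$.

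## VI. Disordered systems

None of the proofs uses translation invariance, so they apply to each realization of quenched disorder. Moreover, each renormalized term constructed in Appendix D depends only on the rules and the original terms within its support. This extends the conclusion of Ref. [4] on disorder correlations to imperfect rules in any dimension.

**Corollary 3.** *Let the $\Phi_A$ be independent random functions, and let each rule depend only on the terms meeting its block. Suppose that the hypotheses of Proposition 3(b) hold for every realization. If $\operatorname{dist}(X,X')\ge2$, then the renormalized terms supported in $X$ are jointly independent of those supported in $X'$.*

Indeed, no original term meets both $X$ and $X'$, so the two families are functions of disjoint sets of independent variables.

## VII. Conclusions and outlook

For nondegenerate Hamiltonians, the single-block RSMI deficit bounds the departure of the renormalized measure from a nearest-neighbour one. When it is small for every hidden value, it also bounds the renormalized couplings.

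Some hypothesis is needed for Proposition 1. Take an Ising chain with $L\ge2$ and $b\ge1$ in which only the bonds between blocks are nonzero. Every rule has $\epsilon_j=0$, while the constant rule has $\epsilon_j^0>0$. In particular, bond-diluted models are not covered.

Several questions remain. For pointed $S$ our constant is $C=\exp O(b^D)$, whereas the Ising chain shows only that exponential growth in $b$ is unavoidable. We do not know whether the factor $|\partial B|$ in Proposition 2(c) is needed, and we do not claim that the exponent $m/3^D$ is optimal. Finally, the results concern one RG step, since an inherited Hamiltonian need not be nondegenerate.

## References

[1] A. C. D. van Enter, R. Fernández and A. D. Sokal, J. Stat. Phys. **72**, 879 (1993).

[2] M. Koch-Janusz and Z. Ringel, Nat. Phys. **14**, 578 (2018).

[3] A. Gordon, A. Banerjee, M. Koch-Janusz and Z. Ringel, Phys. Rev. Lett. **126**, 240601 (2021).

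[4] P. M. Lenggenhager, D. E. Gökmen, Z. Ringel, S. D. Huber and M. Koch-Janusz, Phys. Rev. X **10**, 011037 (2020), arXiv:1809.09632.

[5] C. Bertoni and J. M. Renes, arXiv:2107.00990.

[6] H. B. Callen, Phys. Lett. **4**, 161 (1963).

[7] D. Burgarth and V. Giovannetti, Phys. Rev. Lett. **99**, 100501 (2007).

[8] T. E. Duncan, SIAM J. Appl. Math. **19**, 215 (1970).

[9] A. El Gamal and Y.-H. Kim, *Network Information Theory* (Cambridge University Press, 2011), Appendix B.

[10] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).

[11] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[12] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, 2017), Theorem 5.4.

[13] B. C. Geiger and A. Al-Bashabsheh, arXiv:2005.13908.

[14] S. Sang, Y. Zou and T. H. Hsieh, Phys. Rev. X **14**, 031044 (2024).

[15] Y.-H. Chen, arXiv:2609.02141.

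[16] M. A. Katsoulakis, P. Plecháč, L. Rey-Bellet and D. K. Tsagkarogiannis, arXiv:math/0608007.

[17] K. Haller and T. Kennedy, J. Stat. Phys. **85**, 607 (1996).

[18] C. Külske and A. A. Opoku, Electron. J. Probab. **13**, 1307 (2008).

[19] Y. F. Zhang and S. Gopalakrishnan, arXiv:2511.01976.

## Appendix A: Mutual information

Logarithms are natural and $H(\cdot)$ denotes entropy. Total variation distance is half the $\ell^1$ distance, so Pinsker's inequality reads $D_{\rm KL}\ge2\,{\rm TV}^2$.

For random variables $U,U'$ and any distribution $\nu$,

$$I(U:U')\le\mathbb E\,D_{\rm KL}\big(P_{U'|U}\,\|\,\nu\big), \tag{A1}$$

with equality when $\nu$ is the law of $U'$.

The law of $\mathcal E_j^0$ given $\mathcal V_j$ depends only on $\mathcal W_j$. Changing one spin changes $\mathcal K$, and also $\mathcal K_1$, by at most $2J$. Taking the normalization into account, we obtain

$$\big|\log P(e^0|w)-\log P(e^0|w')\big|\le4J\,d(w,w'), \tag{A2}$$

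where $d$ is the Hamming distance.

**Lemma 1.** *Suppose that any two distinct inputs of a channel give output laws at total variation distance at least $\theta$. Then, for any input law $\pi$, the mutual information is at least $\frac{\theta^2}2(1-\max\pi)$.*

*Proof.* By the triangle inequality, at most one input has an output law at distance less than $\theta/2$ from the average output law. Apply Pinsker's inequality to all other inputs in the equality case of (A1). ∎

## Appendix B: The buffer costs only a constant factor

Fix a block $B=\{1,\dots,L\}^D$ and drop its index. Let $M$ be the channel that keeps a spin with probability $\theta$ and otherwise outputs a uniformly random value. Its rows are at total variation distance $\theta$ from each other.

**Lemma 2.** *For a nondegenerate Hamiltonian, $\partial B$ can be split into at most $\chi$ classes with the following property. For each class $G$ there is a randomized function of $\mathcal E$ whose law, given $\mathcal V=v$, is $\prod_{x\in G}M(\cdot|v_x)$.*

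The proof inverts single-site identities of Callen type [6], in an order reminiscent of the graph infection of Ref. [7].

*Proof. Step 1: a cone through the buffer.* Let $B^+$ be the block together with its buffer, and let $x\in\partial B$. For some axis $\mu$, either $x_\mu+R_\mu>L$ or $x_\mu-R_\mu<1$. We treat the first case, with $z=z^\mu$. The second is the same with $z=-z^\mu$ and the direction of the axis reversed.

Call the vectors $z-z'$, with $z'\in S\setminus\{z\}$, *steps*. The vector $z$ is itself a step, and no step decreases the $\mu$th coordinate. Since $z$ is a vertex of the convex hull of $S$, there is a linear function $\ell$ that is strictly positive on every step.

Let $T_x$ consist of $x$ and all sites reachable from it by steps without leaving $B^+$. Every site of $T_x+z$ has $\mu$th coordinate greater than $L$, so $T_x+z$ is disjoint from $B$.

All sites in $T_x$, or one step beyond it, lie within distance $\rho$ of $x$. For $\rho=L+b+2R$ this follows from $T_x\subset B^+$. If $S$ is pointed, each step raises the $\mu$th coordinate by at least one. At most $b+R$ steps are then involved, each of length at most $2R$. In both cases $|T_x|\le\chi$.

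*Step 2: eliminating one spin.* Let $\phi$ be a function of the spins, let $t\in T_x$, and put $y=t+z$. For fixed values of all spins other than $s_t$ and $s_y$, define

$$\phi'(s_y=a')=\sum_a\Gamma^{-1}(a',a)\;\mathbb E[\phi\,|\,s_t=a,\ \text{remaining spins}],$$

where $\Gamma$ is the matrix (5) for the pair $t,y$. Then $\phi'$ does not depend on $s_t$, and

$$\|\phi'\|\le\kappa\|\phi\|,\qquad \mathbb E[\phi'|s_{\ne y}]=\mathbb E[\phi|s_{\ne y}]. \tag{B1}$$

Any spin on which $\phi'$ depends and $\phi$ does not lies in $(y+S)\setminus\{t\}$, that is, one step beyond $t$. The map $\phi\mapsto\phi'$ is linear, and it fixes constants because $\Gamma$ is stochastic.

*Step 3: eliminating the cone.* Start from $\mathbf 1[s_x=a]$ and apply Step 2 to all $t\in T_x$, in order of nondecreasing $\ell(t)$. A newly introduced site has a strictly larger value of $\ell$, so an eliminated site never returns. If the new site lies in $B^+$, it belongs to $T_x$ and is eliminated later.

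The final function $\phi_{x,a}$ thus depends only on spins of $\mathcal E$ within distance $\rho$ of $x$. By (B1) and the tower property,

$$\|\phi_{x,a}\|\le\kappa^\chi,\qquad\sum_a\phi_{x,a}=1,\qquad \mathbb E[\phi_{x,a}\,|\,\text{spins outside }T_x+z]=\mathbf 1[s_x=a]. \tag{B2}$$

*Step 4: independence.* Put $\psi_{x,a}=(1-\theta)/q+\theta\phi_{x,a}$. Since $(1-\theta)/q=\theta\kappa^\chi$, these numbers form a probability distribution in $a$.

Split $\partial B$ according to the residues of the coordinates modulo $2\rho+1$. For the sites $x$ of a class $G$, draw outputs from $\psi_{x,\cdot}$, independently given $\mathcal E$. The probability of the outputs $(a_x)$ given $\mathcal V$ is $\mathbb E[\prod_{x\in G}\psi_{x,a_x}|\mathcal V]$.

Fix $x\in G$. Balls of radius $\rho$ around distinct sites of $G$ are disjoint, so the other factors do not depend on the spins in $T_x+z$. Neither does $\mathcal V$. By (B2) we may therefore replace $\psi_{x,a_x}$ by $M(a_x|s_x)$, which is a function of $\mathcal V$. Doing this for each $x$ in turn proves the lemma. ∎

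*Proof of Proposition 1.* The first inequality in (7) is data processing. For the rest, condition on $\mathcal H=h$. This changes the law $\pi$ of $\mathcal W$, but not the channels from $\mathcal W$ to $\mathcal E$ and $\mathcal E^0$.

By Lemma 2, distinct values of $\mathcal W$ give laws of $\mathcal E$ at total variation distance at least $\theta$. Lemma 1 then yields (8).

It remains to show that $I(\mathcal W:\mathcal E^0)\le C\,I(\mathcal W:\mathcal E)$ for every $\pi$. Let $Y=(Y_x)_{x\in\partial B}$ be obtained by passing the boundary spins through independent copies of $M$, independently of $\mathcal E^0$ given $\mathcal W$. The outputs of different classes are independent given $\mathcal W$, so Lemma 2 gives

$$I(\mathcal W:Y)\le\sum_GI(\mathcal W:Y_G)\le\chi\,I(\mathcal W:\mathcal E). \tag{B3}$$

We next bound a causal estimation error by the information, in the spirit of Duncan's theorem [8]. Order the boundary sites, and let $\tilde w_x$ be a most probable value of $s_x$ given $Y_{<x}$. The chain rule and Lemma 1 give

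$$I(\mathcal W:Y)=\sum_xI(s_x:Y_x|Y_{<x})\ge\frac{\theta^2}2\sum_xP(s_x\ne\tilde w_x)=\frac{\theta^2}2\,\mathbb E\,d(\mathcal W,\tilde w). \tag{B4}$$

The configuration $\tilde w$ is a function of $Y$. Apply (A1) conditionally on $Y$, with $\nu=P(\cdot|\tilde w)$, and then (A2). This gives $I(\mathcal W:\mathcal E^0|Y)\le4J\,\mathbb E\,d(\mathcal W,\tilde w)$. Combining the three bounds,

$$I(\mathcal W:\mathcal E^0)\le I(\mathcal W:Y)+I(\mathcal W:\mathcal E^0|Y)\le\chi\Big(1+\frac{8J}{\theta^2}\Big)I(\mathcal W:\mathcal E).$$

Averaging over $h$ proves (7). ∎

*Proof of Corollary 2.* If $\epsilon_j=0$, then $\mathcal H$ determines $\mathcal W$ by (8). The converse holds because the law of $\mathcal E$ given $\mathcal V$ depends only on $\mathcal W$. Every value of $\mathcal W$ has positive probability, which gives the number of states.

Now apply (B3) and (B4) with $\pi$ the unconditioned law of $\mathcal W$. Given all other spins, each value of $s_x$ has probability at least $e^{-2J}/q$. The same is then true given $Y_{<x}$, so $P(s_x\ne\tilde w_x)\ge e^{-2J}/q$. Hence $I(\mathcal V:\mathcal E)\ge\theta^2e^{-2J}|\partial B|/(2q\chi)$, while $I(\mathcal H:\mathcal E)\le\log n$. ∎

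## Appendix C: The renormalized measure

We prove Proposition 2. For any set $F$ of blocks,

$$H(\mathcal V_F|\mathcal H_F,\mathcal V_{F^c})\ge\sum_{j\in F}H(\mathcal V_j|\mathcal H_F,\mathcal E_j^0)=\sum_{j\in F}\big[H(\mathcal V_j|\mathcal H_j)-\epsilon_j^0\big]. \tag{C1}$$

The inequality is the chain rule followed by further conditioning. The equality holds because, given $\mathcal E_j^0$, the other hidden variables are independent of $(\mathcal V_j,\mathcal H_j)$.

*Part (a).* The Markov property gives $I(\mathcal V_X:\mathcal V_{X'}|\mathcal V_F,\mathcal H_F)=0$. Therefore

$$I(\mathcal H_X:\mathcal H_{X'}|\mathcal H_F)\le I(\mathcal V_X,\mathcal V_F:\mathcal V_{X'}|\mathcal H_F)=I(\mathcal V_F:\mathcal V_{X'}|\mathcal H_F)\le I(\mathcal V_F:\mathcal V_{F^c}|\mathcal H_F).$$

By subadditivity of entropy and (C1), the right side is at most $\sum_{j\in F}\epsilon_j^0$. Now use (7).

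*Part (b).* We write $P'$ as a mixture of Gibbs measures of inherited Hamiltonians, using the random tables of the functional representation lemma [9]. Let $\pi_j(v|h)=P(\mathcal V_j=v|\mathcal H_j=h)$. Given $(\mathcal V,\mathcal H)$, build a table $U_j$ with one block configuration for each hidden value. Set $U_j(\mathcal H_j)=\mathcal V_j$, and draw every other entry $U_j(h)$ independently from $\pi_j(\cdot|h)$.

Put $\Pi(u)=\prod_{j}\prod_h\pi_j(u_j(h)|h)$ and $u(h)=(u_j(h_j))_j$. Only tables with $\Pi(u)>0$ occur, and for them

$$\begin{aligned}P(U=u,\mathcal H=h)&=\Pi(u)\,\frac{P(\mathcal V=u(h),\mathcal H=h)}{\prod_j\pi_j(u_j(h_j)|h_j)}\\&=\Pi(u)\,P(\mathcal V=u(h))\prod_j\frac{P(\mathcal H_j=h_j)}{P(\mathcal V_j=u_j(h_j))}.\end{aligned}$$

The second line shows that $Q_u=P(\mathcal H=\cdot\,|U=u)$ is the Gibbs measure of an inherited Hamiltonian. The first line and (A1), with $\nu=\Pi$, give

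$$\mathbb E\,D_{\rm KL}(Q_U\|P')=I(\mathcal H:U)\le\mathbb E\log\frac{P(\mathcal V|\mathcal H)}{\prod_j\pi_j(\mathcal V_j|\mathcal H_j)}=\sum_jH(\mathcal V_j|\mathcal H_j)-H(\mathcal V|\mathcal H).$$

By (C1), with $F$ the set of all blocks, this is at most $\sum_j\epsilon_j^0\le C\sum_j\epsilon_j$. Some table $u$ does at least as well as the average.

*Part (c).* Define

$$d_j(h)=\mathbb E[d(\mathcal W_j,\hat w_j(h))|\mathcal H_j=h],\qquad a_j(h)=\mathbb E[\log Z_j(\mathcal W_j,h)|\mathcal H_j=h]+H(\mathcal W_j|\mathcal H_j=h),$$

and take the inherited Hamiltonian

$$\mathcal K^*(h)=\mathcal K_1(\hat w(h))+\sum_j\big[a_j(h_j)-2Jd_j(h_j)\big].$$

Apply the Gibbs variational inequality to the sum (3), with the trial law $\prod_jP(\mathcal W_j=w_j|\mathcal H_j=h_j)$. Since $\mathcal K_1$ changes by at most $2J$ per spin, we get $\mathcal K'(h)\ge\mathcal K^*(h)$ for every $h$. The corresponding partition functions thus satisfy $Z^*\le Z'$.

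On the other hand, Eq. (3) gives the identity

$$\mathcal K'(\mathcal H)=\mathcal K_1(\mathcal W)+\sum_j\log Z_j(\mathcal W_j,\mathcal H_j)-\log P(\mathcal W|\mathcal H).$$

Taking expectations and using $H(\mathcal W|\mathcal H)\le\sum_jH(\mathcal W_j|\mathcal H_j)$, we find $\mathbb E[\mathcal K'-\mathcal K^*]\le4J\sum_j\mathbb E\,d_j(\mathcal H_j)$. Finally $d_j\le|\partial B|\,p_j$, so (8) yields

$$D_{\rm KL}(P'\|Q)=\mathbb E[\mathcal K'-\mathcal K^*]+\log\frac{Z^*}{Z'}\le\frac{8J}{\theta^2}|\partial B|\sum_j\epsilon_j\le C|\partial B|\sum_j\epsilon_j .\qquad∎$$

## Appendix D: The effective Hamiltonian

We prove Proposition 3. Put $g=J|\partial B|$, $\lambda=e^{4g}$ and $\Delta=3^D$, so that $C'=60\Delta^2\lambda^3\theta^{-2}$.

The inter-block terms meeting one block have total norm at most $g$. Changing the spins outside $B_j$ therefore changes the conditional probabilities of $(\mathcal V_j,\mathcal H_j)$ by at most a factor $\lambda$. The same is true for those of $\mathcal V_j$ given $\mathcal H_j$. Each of these probabilities is thus within a factor $\lambda$ of its value without conditioning on the outside.

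### 1. Decay of the conditional mutual information

We use the disagreement argument of van den Berg [10]. Fix $\mathcal H_F=h_F$, and take two independent samples $\mathcal V,\mathcal V'$ from the conditional law. Call $j\in F$ *bad* if $\mathcal W_j\ne\mathcal W_j'$. Let $\mathcal D$ consist of $X$ and all blocks joined to $X$ by paths of bad blocks.

Suppose that $\mathcal D$ is not adjacent to $X'$. Then the boundary spins of all its neighbours agree in the two samples. Exchanging the samples on $\mathcal D$ preserves both $\mathcal D$ and the joint weight, and turns $(\mathcal V_X,\mathcal V_{X'})$ into $(\mathcal V'_X,\mathcal V_{X'})$. Let $t(h_F)$ be the total variation distance between the law of $(\mathcal V_X,\mathcal V_{X'})$ and the product of its marginals. It follows that $t(h_F)$ is at most the probability that $\mathcal D$ is adjacent to $X'$.

That event requires a self-avoiding path of $r-1$ bad blocks starting next to $X$. There are at most $|X|\Delta^{r-1}$ such paths. If $j$ is bad, the boundary of one of the samples differs from $\hat w_j(h_j)$. Given all other blocks in both samples, this has probability at most $2\lambda p_j(h_j)$. A given path is thus bad with probability at most $\prod_j2\lambda p_j(h_j)$.

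We now average over $h_F$, one block at a time. By (8), the mean of $p_j(\mathcal H_j)$ given the other hidden variables is at most $2\lambda\theta^{-2}\epsilon$. Hence

$$\mathbb E\,t(\mathcal H_F)\le|X|\,(4\Delta\lambda^2\theta^{-2}\epsilon)^{r-1}.$$

Let $\alpha$ be the conditional joint law of $(\mathcal V_X,\mathcal V_{X'})$ and $\beta$ the product of its marginals. The inter-block terms meeting $X$ have total norm at most $g|X|$, so $|\log(\alpha/\beta)|\le4g|X|$. Therefore

$$D_{\rm KL}(\alpha\|\beta)\le\sum(\alpha-\beta)\log\frac\alpha\beta\le8g|X|\,t(h_F).$$

Since $8g\le2\lambda$, averaging and data processing prove part (a). ∎

### 2. The cluster expansion

Assume $C'\bar\epsilon<1$, so that $p_j(h)\le1/2$ by (8). Given the spins outside $B_j$, the probability of $(\mathcal W_j,\mathcal H_j)=(w,h)$ is $Z_j(w,h)$ times a factor whose values for different $w$ have ratio at most $e^{2g}$. This remains true after averaging over the outside. Hence

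$$\sum_{w\ne\hat w_j(h)}\frac{Z_j(w,h)}{Z_j(\hat w_j(h),h)}\le e^{2g}\frac{p_j(h)}{1-p_j(h)}\le4e^{2g}\theta^{-2}\bar\epsilon<1 . \tag{D1}$$

In particular, $\hat w_j(h)$ is the unique maximizer of $Z_j(\cdot,h)$. It depends only on the rule and the terms inside $B_j$. Set

$$\mathcal K^*(h)=\mathcal K_1(\hat w(h))+\sum_j\log Z_j(\hat w_j(h_j),h_j).$$

In the sum (3), split the set $\{j:w_j\ne\hat w_j(h_j)\}$ into connected components $\gamma$, called polymers. No term of $\mathcal K_1$ meets two components. Thus $e^{\mathcal K'-\mathcal K^*}$ is the sum of $\prod\zeta(\gamma)$ over families of polymers that neither overlap nor touch, where

$$\zeta(\gamma)=\sum_{\substack{w_\gamma:\ w_j\ne\hat w_j\\ \text{for all }j\in\gamma}}e^{\mathcal K_1(w_\gamma,\hat w_{\gamma^c})-\mathcal K_1(\hat w)}\prod_{j\in\gamma}\frac{Z_j(w_j,h_j)}{Z_j(\hat w_j,h_j)} .$$

Let $\bar\gamma$ be $\gamma$ together with its neighbours. The activity $\zeta(\gamma)$ depends only on the hidden variables, rules and terms within $\bar\gamma$. By (D1), and since $8e^2<60$,

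$$0\le\zeta(\gamma)\le(4\lambda\theta^{-2}\bar\epsilon)^{|\gamma|}\le(C'\bar\epsilon\,\eta)^{|\gamma|},\qquad\eta=\frac1{2e^2\Delta^2}. \tag{D2}$$

We use the Kotecký–Preiss criterion [11] in the form given in Ref. [12]. Call two polymers incompatible if they overlap or touch. Suppose that, for every $\gamma_0$, the sum of $|\zeta(\gamma)|e^{|\gamma|}$ over all $\gamma$ incompatible with $\gamma_0$ is at most $|\gamma_0|$. Then the logarithm of the polymer sum is an absolutely convergent series over clusters, that is, tuples $(\gamma_1,\dots,\gamma_k)$ with a connected incompatibility graph. The weight of a cluster is $\prod_i\zeta(\gamma_i)$ times a combinatorial coefficient. The absolute weights of the clusters containing a given $\gamma$ sum to at most $|\zeta(\gamma)|e^{|\gamma|}$.

Apply this first to the reference activities $\eta^{|\gamma|}$. In a graph of degree at most $\Delta$, at most $(e\Delta)^k$ connected sets of size $k$ contain a given vertex. So for each block $i$,

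$$\sum_{\gamma\ni i}(e\eta)^{|\gamma|}\le\sum_{k\ge1}(2\Delta)^{-k}\le\frac1\Delta .$$

The criterion holds because $|\bar\gamma_0|\le\Delta|\gamma_0|$. Define the support of a cluster as $X=\bigcup_i\bar\gamma_i$. If $j\in X$, some polymer of the cluster contains $j$ or one of its neighbours. The clusters with $j\in X$ therefore have total absolute reference weight at most $1$.

By (D2) the criterion also holds for the true activities. A cluster of size $n=\sum_i|\gamma_i|$ has true absolute weight at most $(C'\bar\epsilon)^n$ times its absolute reference weight, uniformly in $h$. Let $\Psi_X$ be the sum of the true weights of the clusters with support $X$. Since $\bigcup_i\gamma_i$ is connected,

$$n\ge1,\qquad\operatorname{diam}X\le n+1,\qquad|X|\le\Delta n .$$

These three inequalities give the three bounds in part (b). The construction also shows the local dependence on the disorder used in Corollary 3. ∎

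### 3. Infinite volume

Lemma 2 uses only single-site conditional probabilities, so (8) and (D1) hold in any Gibbs state on $\mathbb Z^D$. Define the terms of $\mathcal K^*$ and the $\Psi_X$ by the same local formulas.

Fix finite sets of blocks $X_0\subset\Omega$, and condition on the spins outside $\Omega$. Up to a constant, the log-probability of $h_\Omega$ has the expansion above. The polymers now lie in $\Omega$, and the fixed boundary spins replace $\hat w_j(h_j)$ for $j\notin\Omega$. The bound (D2) is unchanged, and so are all terms supported inside $\Omega$. By (9), the other terms meeting $X_0$ have total norm tending to zero as $\Omega\uparrow\mathbb Z^D$, uniformly in the configuration.

It follows that $P(h_{X_0}|\mathcal H_{\Omega\setminus X_0},\mathcal V_{\Omega^c})$ converges uniformly to the conditional distribution prescribed by $\mathcal K^*+\sum_X\Psi_X$. Conditioning also on $\mathcal H_{\Omega^c}$ does not change it. Taking the expectation given $\mathcal H_{X_0^c}$ yields the Dobrushin–Lanford–Ruelle equations for $P'$, which proves part (c). ∎

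## Appendix E: Comparison to other locality results

The closest results are those of Refs. [4,5]. Theorem 1 of Ref. [5] bounds the conditional mutual information across one block of a chain by $\epsilon_j^0$. The entropy estimate in our proof of Proposition 2(a) is its many-block version. What turns it into a statement about the RSMI is the upper bound in Eq. (7). We have not found that bound, or Proposition 2(b,c), in the literature.

Geiger and Al-Bashabsheh [13] give sufficient conditions for a function of a Markov field to be exactly Markov. RG schemes that preserve correlations exactly are studied in Refs. [14,15]. Their defining condition is $\epsilon_j^0=0$, which Proposition 1 shows to be equivalent to $\epsilon_j=0$ for nondegenerate classical Hamiltonians. Relative entropy estimates for particular coarse-graining schemes, in a perturbative regime, appear in Ref. [16].

Deducing locality from weak coupling of the system conditioned on its block variables is an established strategy [17,18]. Zhang and Gopalakrishnan [19] use it to prove exponential decay of the conditional mutual information for Gibbs states at any temperature under weak noise. Appendix D follows this strategy with standard tools. Its new input is Eq. (8), which derives the required small parameter from the information measured beyond the buffer, without assuming anything about the form of the rule.
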